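\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bnu}{\bar{\nu}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Lower Bound for the Approximation Error of Gradient Flow with a Coercive Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper proved that networks of width $m$ trained by gradient flow approximate targets in $H^\alpha(\Sd)$ with error $m^{-r}$, provided that the neural tangent kernel (NTK) is coercive in $H^{-\beta}$. The exponent $r$ in that result is below $\alpha/(8\beta)$. We show that for large $\beta$ the best exponent under these assumptions lies between $\alpha/(4\beta)$ and $\alpha/(4\beta-c_d)$, where $c_d$ depends only on the dimension. The main contribution is the lower bound for the error. We construct one activation, arbitrarily close to $\tanh$, and one target such that, along a sequence of widths, a randomly initialized network with one hidden layer is trapped for all times with high probability. In the same example, the linearized network reaches the error $m^{-\alpha/(2\beta)}$ up to a logarithm, and the best weights reach $m^{-1/5}$.
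\end{abstract}

\tableofcontents

\section{Introduction}

An approximation result for trained neural networks is an estimate
\begin{equation} \label{eq:trained}
  \inf_{t \ge 0} \|f_{\theta(t)} - f\|_{L_2(\Sd)} \lesssim m^{-r}, \qquad f \in H^\alpha(\Sd),
\end{equation}
in which $m$ is the width and the weights $\theta(t)$ come from gradient flow with a random start. Welper \cite{W23} proves \eqref{eq:trained} for fully connected networks of fixed depth and $0<\alpha<1/2$, for all exponents
\begin{equation} \label{eq:welper}
  r < r_W := \frac{\alpha(1-\alpha)}{4\left(\beta(2-\alpha)-\alpha\right)}.
\end{equation}
Here $\beta$ describes the coercivity of the neural tangent kernel (NTK): its eigenvalue on spherical harmonics of degree $\nu$ is at least of order $\nu^{-2\beta}$. The exponent \eqref{eq:welper} is smaller than the classical $\alpha/(d-1)$ and tends to zero as $\beta$ grows. This could be a defect of the proof, which follows the flow only while it is close to its linearization. The flow has unlimited time afterwards, and nothing in the assumptions prevents it from moving to much better weights.

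This paper shows that the loss is real and determines its size. For large $\beta$, the best exponent $r^*$ that is valid under the assumptions of \cite{W23} satisfies
\[
  \frac{\alpha}{4\beta} \le r^* \le \frac{\alpha}{4\beta - c_d}.
\]
Hence, as $\beta\to\infty$, the exponent \eqref{eq:welper} can be improved by the factor $\frac{2-\alpha}{1-\alpha} \in (2,3)$ and by no more. The right inequality comes from an example in which three natural errors have different orders:
\begin{center}
\begin{tabular}{ll}
  best weights & at most $m^{-1/5}$, \\
  linearized network, trained forever & at most $m^{-\alpha/(2\beta)} \log m$, \\
  actual network, trained forever & at least $m^{-\alpha/(4\beta-c_d)}$.
\end{tabular}
\end{center}
The error is therefore explained neither by the expressive power of the network nor by its tangent space. It is caused by the nonlinear dynamics. The example has three ingredients:
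\begin{enumerate}
  \item Above some degree $k$, the coercivity of the NTK is supplied by the rare neurons with unusually large weights. They are too few to change the output noticeably, wherever they move.
  \item A tiny oscillation of the activation interacts with a tiny oscillation of the target. This creates a periodic potential in weight space, whose wells capture the other neurons.
  \item The activation is designed so that a force which could push one neuron out of its well must also move many others. After a short transient, too little energy is left for that.
\end{enumerate}
The example has one hidden layer and works along a sparse sequence of widths. This suffices to limit any theorem with the assumptions of \cite{W23}. We do not decide whether better rates hold if one requires two or more hidden layers, or a specific activation. Our constant $c_d$ is large, so the result is about the dependence on $\beta$ and gives no information for small $\beta$.

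\paragraph{Paper Organization} Section \ref{sec:main} fixes the setting and states the results. Section \ref{sec:coercivity} constructs the activation and proves that its NTK is coercive. Section \ref{sec:overview} defines the target and states the main lemmas, which are proved in Section \ref{sec:proofs}. Section \ref{sec:supplements} collects elementary tools.

\paragraph{Literature Review}

\begin{itemize}
  \item \emph{Upper bounds:} The NTK and the lazy regime are described in \cite{JGH18,COB19}. Estimates of type \eqref{eq:trained} are proved in \cite{GW22} for shallow networks in one dimension, in \cite{W23} for deep networks and in \cite{W24} for gradient descent. The experiments in \cite{GW22} suggest that trained networks do lose against classical rates. Related statistical results use sampled data and slightly different networks. In our notation, their width requirements correspond to $r=\alpha/(6\beta-4\alpha)$ for shallow networks \cite{NM23} and $r=\alpha/(8\beta+2\alpha)$ for deep networks \cite{Z26}. Our upper bound combines two known tools: the distance to a comparison point, as in \cite{JT20}, and maximum norm bounds for backpropagated vectors, as in \cite{LZB20}.

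  \item \emph{Failure of training:} Spurious local minima are known to exist \cite{SS18}, but their existence does not show that training finds them. Closest to our result is the work of Holzm\"uller and Steinwart \cite{HS22}, who prove that wide ReLU networks in one dimension get stuck with high probability. There, zero initial biases lead to a tangent kernel of finite rank. Other failures arise from small initialization \cite{BF24} or, in the mean field scaling, from a specially chosen activation \cite{MMN18}. The paper \cite{WE20} bounds the speed of mean field training in time. We are not aware of an earlier lower bound that holds for unlimited time, a fixed target and a coercive NTK.

  \item \emph{Oscillatory energies:} Pinning by small oscillations is classical in the theory of wiggly energies \cite{ACJ96,M02}. Kong and Tao \cite{KT20} observe that periodic activations and multiscale data can produce such losses, and \cite{HHLS23} adds a small fast oscillation to the activation to obtain benign overfitting. The additional difficulty here is that the neurons are coupled through the residual, and this coupling is far stiffer than the wells.
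\end{itemize}

\section{Main Result}
\label{sec:main}

\subsection{Notations}

\begin{itemize}
  \item $\Sd$, $d \ge 2$, carries the uniform probability measure. $\|\cdot\|$ and $\dualp{\cdot,\cdot}$ refer to $L_2 = L_2(\Sd)$. We also write $\|\cdot\|$ for operator norms, and $|\cdot|$ for Euclidean norms.
  \item $v_\nu$ is the component of $v$ in the spherical harmonics of degree $\nu$, $P_n v := \sum_{\nu \le n} v_\nu$ and $\bnu := \nu+2$.
  \item $\sigma_w(x) := \sigma(w \cdot x)$ for $w \in \real^d$. In expectations, $w \sim \mathcal{N}(0,I_d)$.
  \item The constants $c, C$ and those in $\lesssim$, $\gtrsim$, $\sim$ may depend on $d$, $L$, $\alpha$, $\beta$, the activation and the ratios of the widths. They do not depend on $m$, on time, on $\nu$ or on the stage $j$ introduced below.
\end{itemize}

\subsection{Setup}

We use the setting of \cite{W23}.

\paragraph{Neural Networks} For $L \ge 1$ hidden layers and widths $n_0 \sim \dots \sim n_L = m$, let
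\[
  f^1(x) = W^0 V x, \qquad f^{\ell+1}(x) = n_\ell^{-1/2} W^\ell \sigma(f^\ell(x)), \quad \ell = 1, \dots, L, \qquad f_\theta = f^{L+1}.
\]
The matrix $V \in \real^{n_0 \times d}$ is fixed and $V^T V = I$. The row $W^L = (a_1, \dots, a_m)$ consists of independent random signs and is not trained. The trained weights $\theta = (W^0, \dots, W^{L-1})$ start with independent $\mathcal{N}(0,1)$ entries.

\paragraph{Activation Functions} We call $\sigma \in C^4(\real)$ \emph{admissible} if it is not identically zero, $|\sigma(z)| \lesssim |z|$, its first two derivatives are bounded and its next two derivatives grow at most polynomially.

\paragraph{Training} With the residual $\kappa := f_\theta - f$ and the loss $\loss := \frac12 \|\kappa\|^2$, the weights solve $\dot\theta = -\nabla \loss(\theta)$. For $L=1$, the rows $w_i$ of $W^0 V$ are initially independent standard Gaussians in $\real^d$ and
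\begin{equation} \label{eq:shallow}
  f_\theta = \frac{1}{\sqrt m} \sum_{i=1}^m a_i \sigma_{w_i}, \qquad
  \dot w_i = - \frac{a_i}{\sqrt m} \int_{\Sd} \kappa(x) \, \sigma'(w_i \cdot x) \, x \, dx.
\end{equation}
We write $J_\theta$ for the derivative of $\theta \mapsto f_\theta \in L_2$ and $J := J_{\theta(0)}$. For the linearized network $f_{\theta(0)} + J(\theta - \theta(0))$, the error of gradient flow converges to $\dist(\kappa(0), \operatorname{ran} J)$.

\paragraph{Smoothness} The norm of $H^\alpha = H^\alpha(\Sd)$ is given by $\|v\|_\alpha^2 := \sum_\nu (1+\nu)^{2\alpha} \|v_\nu\|^2$.

\paragraph{Neural Tangent Kernel} Let $\Sigma^0(x,x') = x \cdot x'$. For a centered Gaussian process $X$ with covariance $\Sigma^{\ell-1}$, let
\[
  \Sigma^\ell(x,x') = \E[\sigma(X(x)) \sigma(X(x'))], \qquad \dot\Sigma^\ell(x,x') = \E[\sigma'(X(x)) \sigma'(X(x'))].
\]
The NTK of the layer $W^{L-1}$ is $\Gamma = \dot\Sigma^L \Sigma^{L-1}$. Its integral operator $H$ acts on harmonics of degree $\nu$ by an eigenvalue $\lambda_\nu$. It is \emph{coercive with index $\beta$} if
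\begin{equation} \label{eq:coercive}
  \lambda_\nu \gtrsim (1+\nu)^{-2\beta}, \qquad \nu \ge 0.
\end{equation}
This is equivalent to the condition $\dualp{v,Hv}_{H^S} \gtrsim \|v\|_{S-\beta}^2$ used in \cite{W23}. The remaining assumption of that paper, $\Sigma^\ell(x,x) \sim 1$, holds for every admissible activation.

\subsection{Result}

The main result is the following lower bound. We set $c_d := 10^4 (d+10)^2$ and have not tried to optimize this value.

\begin{theorem} \label{th:lower}
  Let $L=1$, $0 < \alpha \le 1$, $\beta \ge c_d$ and $\eta > 0$. There are an admissible activation with $\|\sigma - \tanh\|_{C^4(\real)} \le \eta$ whose NTK is coercive with index $\beta$, a target with $\|f\|_\alpha \le 1$ and widths $m_j \to \infty$ such that the following holds for $m = m_j$, with probability tending to one as $j \to \infty$.
  \begin{enumerate}
    \item Gradient flow satisfies
    \[
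      \inf_{t \ge 0} \|f_{\theta(t)} - f\| \ge m^{-\frac{\alpha}{4\beta - c_d}}.
    \]
    \item The linearized network satisfies $\dist(\kappa(0), \operatorname{ran} J) \le m^{-\frac{\alpha}{2\beta}} \log m$.
    \item The best weights, for the same signs $a_i$, satisfy $\inf_\theta \|f_\theta - f\| \le m^{-1/5}$.
  \end{enumerate}
\end{theorem}

The activation and the target depend neither on the width nor on the initialization. The next theorem shows that the leading term $4\beta$ is correct.

\begin{theorem} \label{th:upper}
  Let $L \ge 1$, let $\sigma$ be admissible with \eqref{eq:coercive} and let $0 < \alpha \le \beta$. Set $\gamma_m := \sqrt{(\log m)/m}$. With probability at least $1 - C/m$, for all targets with $\|\kappa(0)\|_\alpha \le \gamma_m^{-\alpha/(2\beta)}$ and all $t > 0$,
  \[
    \|\kappa(t)\| \lesssim \left( t^{-1} + \gamma_m \right)^{\frac{\alpha}{2\beta}} \|\kappa(0)\|_\alpha.
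  \]
\end{theorem}

Let $r^*(\alpha,\beta,d)$ be the supremum of all $r$ with the following property: for every depth, every admissible activation with \eqref{eq:coercive} and every $f \in H^\alpha$, the probability of $\inf_t \|\kappa(t)\| \le m^{-r}$ tends to one as $m \to \infty$.

\begin{corollary} \label{cor:exponent}
  For $0 < \alpha \le 1$ and $\beta \ge c_d$ we have $\frac{\alpha}{4\beta} \le r^*(\alpha,\beta,d) \le \frac{\alpha}{4\beta - c_d}$.
\end{corollary}

\section{The Activation and Coercivity of its NTK}
\label{sec:coercivity}

Let $L=1$ and let $\alpha, \beta, \eta$ be as in Theorem \ref{th:lower}. We write $\lambda_\nu(\sigma)$ to show the dependence on the activation. Since $\Gamma(x,x') = x \cdot x' \, \E[\sigma'(w \cdot x) \sigma'(w \cdot x')]$, we have
\begin{equation} \label{eq:ntk-form}
  \sum_\nu \lambda_\nu(\sigma) \|v_\nu\|^2 = \E \left| \nabla_w \dualp{v, \sigma_w} \right|^2.
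\end{equation}
In particular, $\lambda_\nu(\sigma)^{1/2}$ is a seminorm in $\sigma$. So is $|\sigma|_\nu := \sup_{r \ge 0} |\hat\sigma_\nu(r)|$, with the Funk--Hecke coefficients $\hat\sigma_\nu$ from \eqref{eq:funk-hecke}.

Fix $b := 2\beta - 2d - 24$, an even integer $B \ge 8\beta^2$ and a nonzero smooth $\chi \ge 0$ with support in $[0,1/4]$. The building blocks are distant bumps and waves,
\[
  \psi_\nu(z) := \bnu^{-10} \chi\left( \bnu^2 (z - R_\nu) \right), \quad R_\nu := \sqrt{2 b \log \bnu}, \qquad
  \phi_\omega(z) := \sin \omega z + \cos \omega z - 1.
\]
The construction has stages $j = 1, 2, \dots$. Let $k_1$ be a large integer and $k_{j+1} := 2^{k_j}$. With $k = k_j$ we associate
\begin{equation} \label{eq:parameters}
  \begin{gathered}
  Q := k^{2d+13}, \qquad K := Q^{128}, \qquad \epsilon := K^{-d-2}, \\
  m := \left\lfloor k^{2b-2} K^{-4d-14} \right\rfloor, \qquad A := \frac{\epsilon}{K \sqrt m},
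  \end{gathered}
\end{equation}
and add the index $j$ when necessary. Since $\beta \ge c_d$, we have
\begin{equation} \label{eq:width}
  m = \lfloor k^{4\beta - c'} \rfloor \ge K^{100(d+10)},
\end{equation}
where $c' := 4d + 50 + 128(2d+13)(4d+14) \le 1025 (d+10)^2$. With $\mathcal{I} := \mathbb{N}_0 \setminus \bigcup_j (\sqrt{k_j}, k_j]$ and coefficients $\xi_\nu, \xi'_\omega \in [-1,1]$, the activation is
\begin{equation} \label{eq:activation}
  \sigma := \tanh + \sum_{\nu \in \mathcal{I}} \xi_\nu \psi_\nu
  + \sum_{j \ge 1} \Bigg[ \sum_{\omega = k_j}^{k_j^3} \xi'_\omega \, \omega^{-6} \Big( \frac{k_j}{\omega} \Big)^{B} \phi_\omega + A_j \sin(K_j \, \cdot) \Bigg].
\end{equation}
The two series have $C^4$ norms $O(\|\chi\|_{C^4})$ and $O(1/k_1)$, and $\sigma(0)=0$. Hence $\sigma$ is admissible and $\|\sigma - \tanh\|_{C^4} \le \eta$ if $\chi$ is small and $k_1$ is large. The \emph{smooth part} $s_j$ at stage $j$ is the finite subsum of \eqref{eq:activation} consisting of $\tanh$, the bumps with $\nu \le \sqrt{k_j}$, all brackets with index below $j$, and the waves $\phi_\omega$ of bracket $j$.

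\begin{lemma} \label{lemma:coercive}
  The coefficients can be chosen such that
  \begin{align}
    \label{eq:sigma-bounds}
    \lambda_\nu(\sigma) & \gtrsim \bnu^{-2\beta}, \qquad |\sigma|_\nu \gtrsim \bnu^{-5d-48}, & & \nu \ge 0, \\
    \label{eq:s-bound}
    \lambda_\nu(s_j) & \gtrsim k_j^{-2d-24} (1 + \nu/k_j)^{-2B}, & & \nu \le k_j^2, \ j \ge 1.
  \end{align}
\end{lemma}

\begin{proof}
We use the polynomials $G_\nu$ and the measure $\mu$ from Section \ref{sec:harmonics}.

\emph{Bumps.} Let $\hat\psi$ be the Funk--Hecke coefficient of degree $\nu$ of $\psi_\nu$ and $r := R_\nu + \frac12 \bnu^{-2}$. If $\psi_\nu(rt) \ne 0$, then $r \bnu^2 (1-t) \in [\frac14, \frac12]$ and thus $G_\nu(t) \ge \frac12$ by \eqref{eq:markov}. Therefore
\[
  |\psi_\nu|_\nu \ge \hat\psi(r) \gtrsim \bnu^{-10} (r \bnu^2)^{-(d-1)/2} \gtrsim \bnu^{-10-d},
\]
whereas $\hat\psi(R_\nu) = 0$. On $[R_\nu, r]$, the density of $|w|$ is $\gtrsim \bnu^{-b}$. Keeping only the radial derivative in \eqref{eq:ntk-form}, we obtain
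\[
  \lambda_\nu(\psi_\nu) \gtrsim \bnu^{-b} \int_{R_\nu}^{r} |\hat\psi'|^2 \ge \bnu^{-b} \hat\psi(r)^2 \gtrsim \bnu^{4 - 2\beta}.
\]

\emph{Waves.} The NTK of $\phi_\omega$ is $\omega^2 t e^{-\omega^2(1-t)}$ with $t = x \cdot x'$. By \eqref{eq:funk-hecke} and \eqref{eq:markov},
\[
  \lambda_\nu(\phi_\omega) \ge \omega^2 \int \left[ 1 - (\nu+1)^2 (1-t) \right] e^{-\omega^2(1-t)} \, d\mu(t)
  \ge c \, \omega^{3-d} - C (\nu+1)^2 \omega^{1-d}.
\]
For $k = k_j$ and $\nu \le k^2$, choose $\omega := C_0 (k+\nu) \in [k, k^3]$ with a large integer $C_0 = C_0(d)$. Then
\[
  \lambda_\nu\left( \omega^{-6} (k/\omega)^B \phi_\omega \right) \gtrsim k^{-2d-18} (1 + \nu/k)^{-2B}.
\]

\emph{No cancellation.} Draw all coefficients independently and uniformly from $[-1,1]$. We apply Lemma \ref{lemma:seminorm} to one coefficient at a time, conditionally on the others. For $\nu \in \mathcal{I}$, we use $\xi_\nu$ and $\vartheta = \bnu^{-2}/2$ for each of the two seminorms of $\sigma$. For $\nu \le k_j^2$, we use $\xi'_\omega$ with $\omega$ as above and $\vartheta = k_j^{-3}$, for both $\lambda_\nu(s_j)^{1/2}$ and $\lambda_\nu(\sigma)^{1/2}$. The total failure probability is at most
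\[
  \sum_{\nu \ge 0} \bnu^{-2} + \sum_j 2 (k_j^2+1) k_j^{-3} < 1.
\]
Thus, some choice satisfies \eqref{eq:sigma-bounds} for $\nu \in \mathcal{I}$, and \eqref{eq:s-bound} both for $s_j$ and for $\sigma$.

For the remaining degrees $\sqrt{k_j} < \nu \le k_j$, this gives $\lambda_\nu(\sigma) \gtrsim \bnu^{-4d-48} \ge \bnu^{-2\beta}$. Moreover, for a normalized harmonic $Y$ of degree $\nu$ and $\Phi(w) := \dualp{Y, \sigma_w}$, Landau's inequality yields
\[
  \lambda_\nu(\sigma) \le \|\nabla \Phi\|_\infty^2 \le 4 \|\Phi\|_\infty \|D^2 \Phi\|_\infty \lesssim \|Y\|_\infty |\sigma|_\nu \lesssim \bnu^d |\sigma|_\nu. \qedhere
\]
\end{proof}

\section{Proof Overview}
\label{sec:overview}

\subsection{Preliminaries: The Target}

At stage $j$, let $Y$ be a normalized harmonic whose degree is the smallest even integer $\ge k^{1+1/\beta}$. For $p = 1, \dots, d$, let $\varphi_p \ge 0$ be a smooth bump of integral one, supported within distance $K^{-2}$ of the $p$th unit vector, with $\|\varphi_p\|_n \lesssim K^{2n+d-1}$ for each fixed $n \in \mathbb{N}_0$. With $\varphi := \sum_p \varphi_p$, we define
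\begin{equation} \label{eq:target}
  h_j := k^{-\alpha(1+2/\beta)} Y + \epsilon (\varphi - P_{k^2} \varphi), \qquad f := \sum_{j \ge 1} h_j.
\end{equation}
Since $\|h_j\|_\alpha \lesssim k_j^{-\alpha/\beta} + K_j^{-1}$, we have $\|f\|_\alpha \le 1$ for large $k_1$.

The first summand of $h_j$ is the error that training fails to remove. It is essentially invisible to neurons with $|w| \le R_k$. The other neurons form a fraction of about $k^{-b}$, and since $\sigma$ is bounded, they contribute at most about $\sqrt m \, k^{-b}$ to the output. This is negligible for $m \ll k^{2b}$, which explains the term $4\beta$ in the exponent. The second summand of $h_j$ keeps the remaining neurons from joining them. Tested against $A \sin(K w \cdot x)$, it produces approximately the periodic potential $\epsilon A \sum_p \sin(K w_p)$.

\subsection{Abstract Pinning Result}

In the following lemma, $g$ is the part of the target that is learned and $h$ is the part that is not. The norm $\|\Lambda^{-1} v\|$ measures how strongly a residual $v$ acts through the smooth part $s$ of the activation.

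\begin{lemma} \label{lemma:pinning}
  Let $Q$ be sufficiently large, $0 < \epsilon \le 1$, $R \ge 2$ and
  \[
    K = Q^{128}, \qquad \en := \epsilon^2/K, \qquad m \ge (K/\en)^{30}, \qquad A = \epsilon / (K \sqrt m).
  \]
  Consider the flow \eqref{eq:shallow} with $f = g + h$ and $\|\sigma\|_{C^2}, \|g\|, \|h\| \lesssim 1$. Let $s \in C^2(\real)$ and let $\Lambda \ge 1$ be a self-adjoint operator on $L_2$ such that $\Psi(w) := \Lambda s_w$ is a $C^2$ map from $\real^d$ to $L_2$. Assume:
  \begin{enumerate}
    \item Most neurons see only $s$ and one oscillation:
    \begin{equation} \label{eq:A1}
      \|\sigma - s - A \sin(K \, \cdot)\|_{C^1([-R,R])} \le m^{-2}, \qquad \Pr[|w| > R-1] \le \frac{\en}{K^2 \sqrt m}.
    \end{equation}
    \item The forces through $s$ are comparable: $\|D^i \Psi(w)\| \le Q$ for $i = 0,1,2$ and $|w| \le R$, and for all $v \in L_2$
    \begin{equation} \label{eq:A2}
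      \|\Lambda^{-1} v\|^2 \le Q^2 \, \E\left[ \one_{|w| \le R-1} |D\Psi(w)^* \Lambda^{-1} v|^2 \right] + m^{-4} \|v\|^2.
    \end{equation}
    \item The target satisfies
    \begin{equation} \label{eq:A3}
      \|\Lambda g\| \le Q, \qquad \|\Lambda^{-1} h\| \le m^{-2}.
    \end{equation}
    \item The function $\rho(y) := \epsilon^{-1} \int h(x) \sin(y \cdot x) \, dx - \sum_p \sin y_p$ satisfies
    \begin{equation} \label{eq:A4}
      |\rho(y)| + |\nabla \rho(y)| \le Q (1+|y|)^{-1/2}, \qquad |y| \le KR.
    \end{equation}
  \end{enumerate}
  Then, with probability at least $1 - C/Q$, every neuron with $|w_i(0)| \le R-1$ satisfies $|w_i(t) - w_i(0)| \le K^{-1/2}$ for all $t \ge 0$, and
  \[
    \inf_{t \ge 0} \|\kappa(t)\| \ge \|h\| - C \sqrt{\en}.
  \]
\end{lemma}

The proof, in Section \ref{sec:proof-pinning}, follows the flow through three phases. First, the network fits $g$ while the neurons hardly move. Second, almost all neurons slide to the bottom of their wells, nearly independently of each other. All wells have the same depth, so this uses up almost all of the available energy. In the third phase, which lasts forever, the rest of the energy is too small for the neurons to escape.

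\subsection{Assumptions (\ref{eq:A1})--(\ref{eq:A4}): The Example}

\begin{lemma} \label{lemma:verify}
  For all large $j$, the activation \eqref{eq:activation} and the target \eqref{eq:target} satisfy the assumptions of Lemma \ref{lemma:pinning} with the parameters \eqref{eq:parameters} and
  \[
    R = R_k, \qquad s = s_j, \qquad \Lambda = (1 - k^{-2} \Delta_{\Sd})^{B/2}, \qquad g = \sum_{i<j} h_i, \qquad h = \sum_{i \ge j} h_i.
  \]
\end{lemma}

The waves in \eqref{eq:activation} are needed for \eqref{eq:A2}. Their amplitudes decay steeply, but only polynomially. With a sharp frequency cutoff, some residuals would act only on the few neurons with $|w|$ close to $R$.

\subsection{Linearization of Deep Networks}

Theorem \ref{th:upper} needs only $L_2$ estimates. Let $\hat H \preceq J J^*$ be the contribution of the layer $W^{L-1}$ to $JJ^*$.

\begin{lemma} \label{lemma:linearization}
  Let $L \ge 1$ and let $\sigma$ be admissible. With probability at least $1 - C/m$, we have $\|\hat H - H\| \lesssim \gamma_m$ and
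  \[
    \|J_\theta - J\| \lesssim \gamma_m |\theta - \theta(0)| \qquad \text{whenever } |\theta - \theta(0)| \le \sqrt m.
  \]
\end{lemma}

\section{Proof of the Main Result}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lemma:pinning}: Pinning}
\label{sec:proof-pinning}

\paragraph{Rescaling} Let $I := \{i : |w_i(0)| \le R-1\}$. About the neurons outside of $I$, we use only their number. We set
\[
  y_i := K w_i, \qquad \tau := \frac{K^2 \en}{m} t, \qquad M := \frac{K}{\en}, \qquad \delta := Q^{-30}, \qquad T := 7 \log Q.
\]
A prime on a time dependent quantity denotes $d/d\tau$, and a superscript $0$ denotes the initial value. For families $y = (y_i)_{i \in I}$ we use the scalar product $(y,z) := \frac1m \sum_{i \in I} y_i \cdot z_i$ with norm $|\cdot|_2$. The periodic potential and its gradient in this scalar product are
\[
  U(y) := \frac1m \sum_{i \in I} \sum_{p=1}^d (1 - a_i \sin y_{ip}), \qquad (\nabla U)_{ip} = - a_i \cos y_{ip}.
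\]
The map $\nabla U$ is $1$-Lipschitz and $\sqrt{1 \pm \sin}$ is $2^{-1/2}$-Lipschitz. With $\cos^2 \le 2 (1 \pm \sin)$, we have
\begin{equation} \label{eq:U}
  0 \le U \le 2d, \qquad |\nabla U|_2^2 \le 2U, \qquad U(y) \le 2 U(z) + |y-z|_2^2.
\end{equation}
Let $\bar y$ be the decoupled flow $\bar y' = -\nabla U(\bar y)$ with $\bar y(0) = y^0$, and let
\[
  Z(\tau) := \frac1m \sum_{i \in I} a_i D\Psi(w_i^0) \left( \bar y_i(\tau) - y_i^0 \right) \in L_2.
\]

\paragraph{Initialization} We claim that, with probability at least $1 - C/Q$,
\begin{gather}
  \label{eq:E1}
  \|\kappa(0)\| \le Q, \qquad m - |I| \le \frac{\sqrt m \, \en}{K}, \qquad \#\{i : |y_i^0| \le 2 \sqrt K\} \le \frac{m}{\sqrt K}, \\
  \label{eq:E2}
  \Big\| \frac{1}{\sqrt m} \sum_{i \in I} a_i \Psi(w_i^0) \Big\| \le Q^2, \\
  \label{eq:E3}
  \Big\| \frac1m \sum_{i \in I} (D\Psi D\Psi^*)(w_i^0) - \E\left[ \one_{|w| \le R-1} (D\Psi D\Psi^*)(w) \right] \Big\| \le \frac{Q^3}{\sqrt m}, \\
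  \label{eq:E4}
  U(\bar y(T-1)) \le Q^{-6}, \qquad \int_0^T \|Z\|^2 \, d\tau \le \frac1K.
\end{gather}
All bounds follow from Markov's inequality. For \eqref{eq:E1}, we use $\E\|\kappa(0)\|^2 \lesssim 1$, assumption \eqref{eq:A1} and $\Pr[|w| \le 2K^{-1/2}] \lesssim 1/K$. The expressions in \eqref{eq:E2} and \eqref{eq:E3} are sums of $m$ independent centered terms. Their second moments are $O(Q^2)$ in $L_2$ and $O(Q^4/m)$ in the Hilbert--Schmidt norm, respectively.

For \eqref{eq:E4}, the angle $\vartheta := \bar y_{ip} - a_i \pi/2$, taken modulo $2\pi$ in $(-\pi,\pi]$, solves $\vartheta' = -\sin \vartheta$. Thus $\tan(\vartheta/2) = e^{-\tau} \tan(\vartheta^0/2)$ and
\[
  1 - a_i \sin \bar y_{ip} = 1 - \cos \vartheta \le 2 \min\left\{ 1, \, e^{-2\tau} \tan^2(\vartheta^0/2) \right\}.
\]
The density of $\vartheta^0$ is bounded uniformly in $K$, so that $\E \, U(\bar y(T-1)) \lesssim e^{-T} = Q^{-7}$. Next, for fixed $a_i$ and $\tau$, the displacement $\bar y_{ip} - y_{ip}^0$ is a $2\pi$-periodic function of $y^0_{ip} = K w_{ip}^0$, bounded by $\pi$. It is odd in $\vartheta^0$, so it has mean zero and a uniformly bounded primitive. One integration by parts in $w_p$, along the chords of the ball $|w| \le R-1$, gives $\|\E Z\| \lesssim Q/K$. Hence $\E\|Z\|^2 \lesssim Q^2 (K^{-2} + m^{-1})$ for each $\tau$, which proves the claim.

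The rest of the proof is deterministic. Let $\tau^*$ be the supremum of all times up to which $\max_{i \in I} |y_i - y_i^0| \le \sqrt K$. We work on $[0,\tau^*)$, where $|w_i| \le R$ for $i \in I$, and show that $\tau^* = \infty$.

\paragraph{Energy} Let $e := f_\theta - g$, so that $\kappa = e - h$. We split $e = e_s + e_A + e_r$ with
\[
  e_s := \frac{1}{\sqrt m} \sum_{i \in I} a_i s_{w_i} - g, \qquad e_A(x) := \frac{A}{\sqrt m} \sum_{i \in I} a_i \sin(y_i \cdot x).
\]
The remainder $e_r$ contains the neurons outside of $I$ and the error in \eqref{eq:A1}. By \eqref{eq:A1}, \eqref{eq:A3}, \eqref{eq:E1} and $\|\Lambda e_s\| \le 2Q\sqrt m$, we have
\begin{equation} \label{eq:small}
  \|e_A\|^2 \le \en/K, \qquad \|e_r\| \lesssim \en/K, \qquad |\dualp{h, e_s}| \le 2 Q m^{-3/2} \le \en/K.
\end{equation}
The last bound in \eqref{eq:E1} and the definition of $\tau^*$ give
\begin{equation} \label{eq:core}
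  \frac1m \sum_{i \in I} \frac{Q^2}{1 + |y_i|} \le \frac{2Q^2}{\sqrt K} = 2 Q^{-62}.
\end{equation}
We rescale the loss to $F := \en^{-1} (\loss - \frac12 \|h\|^2) + d|I|/m$. Since
\[
  \loss - \tfrac12 \|h\|^2 = \tfrac12 \|e\|^2 - \dualp{h,e}, \qquad
  \dualp{h, e_A} = \frac{\en}{m} \sum_{i \in I} a_i \Big( \sum_p \sin y_{ip} + \rho(y_i) \Big),
\]
the bounds \eqref{eq:A4}, \eqref{eq:small}, \eqref{eq:core} and the identity $\dot\loss = -\sum_{i=1}^m |\dot w_i|^2$ yield
\begin{equation} \label{eq:energy}
  \Big| F - \frac{\|e\|^2}{2\en} - U(y) \Big| \le \delta, \qquad F' \le - |y'|_2^2.
\end{equation}

\paragraph{Forces} In the new variables, \eqref{eq:shallow} reads $y_i' = - \frac{\sqrt m}{K \en} a_i \int \kappa(x) \sigma'(w_i \cdot x) x \, dx$. We insert \eqref{eq:A1} and use $A \sqrt m / \en = 1/\epsilon$ and $\|\kappa\| \le \|\kappa(0)\| \le Q$. The result is
\begin{equation} \label{eq:ode}
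  y' = - u - \nabla U(y) + r, \qquad u_i := a_i D\Psi(w_i)^* \zeta, \qquad \zeta := \frac{\sqrt m}{K \en} \Lambda^{-1} \kappa,
\end{equation}
where, by \eqref{eq:A4},
\begin{equation} \label{eq:r}
  |r_i| \le Q (1+|y_i|)^{-1/2} + \|e\|/\epsilon + 1/K.
\end{equation}
We need two properties of the coupling force $u$. The first is that its mean square controls its maximum. If we replace $w_i^0$ by $w_i$ in \eqref{eq:E3}, the bound becomes $Q^3 m^{-1/2} + 2 Q^2 K^{-1/2} \le \frac12 Q^{-2}$. Thus \eqref{eq:A2} gives $\frac12 \|\zeta\|^2 \le Q^2 |u|_2^2 + m^{-3} Q^2 (K\en)^{-2}$, and so
\begin{equation} \label{eq:max}
  \|\zeta\| \le 2 Q |u|_2 + 1/m, \qquad \max_{i \in I} |u_i| \le Q \|\zeta\|.
\end{equation}
The second is that $-u$ points back to the initial weights on average, up to small errors. By Taylor's formula for $\Psi$,
\[
  (u, y - y^0) \ge \frac{K}{\sqrt m} \dualp{\zeta, \Lambda e_s - \Lambda e_s^0} - \frac{Q}{K} \|\zeta\| \, |y - y^0|_2^2.
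\]
We have $\|\Lambda e_s^0\| \le 2Q^2$ by \eqref{eq:A3} and \eqref{eq:E2}. By \eqref{eq:small},
\[
  \frac{K \en}{\sqrt m} \dualp{\zeta, \Lambda e_s} = \dualp{\kappa, e_s} = \dualp{e, e - e_A - e_r} - \dualp{h, e_s} \ge \frac12 \|e\|^2 - \frac{C \en}{K}.
\]
Together, this shows
\begin{equation} \label{eq:monotone}
  (u, y - y^0) \ge \frac{\|e\|^2}{2\en} - \frac{C}{K} - \|\zeta\| \left( \frac{2KQ^2}{\sqrt m} + \frac{Q}{K} |y - y^0|_2^2 \right).
\end{equation}

\paragraph{Phase 1: Fitting $g$} Let $\tau_0 := m^{-2/3}$ and recall that $m \ge M^{30}$. The crude bound $|y_i'| \le M \sqrt m$ gives $|y_i - y_i^0| \le M m^{-1/6} \le 1/K$ on $[0,\tau_0]$. In particular, $\tau^* > \tau_0$. On this interval, we also have $|\nabla U - r|_2 \le M$ and $\int |y'|_2^2 \, d\tau \le \loss(\theta(0))/\en \le M$. Cauchy--Schwarz, \eqref{eq:ode} and \eqref{eq:max} imply
\[
  |y - y^0|_2 \le M m^{-1/3}, \qquad \int_0^{\tau_0} \|\zeta\| \, d\tau \lesssim M^2 m^{-1/3}.
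\]
We insert \eqref{eq:ode} and \eqref{eq:monotone} into $\int_0^{\tau_0} (y', y - y^0) \, d\tau = \frac12 |y(\tau_0) - y^0|_2^2 \ge 0$ and obtain
\[
  \int_0^{\tau_0} \frac{\|e\|^2}{2\en} \, d\tau \lesssim \frac{\tau_0}{K} + \tau_0 M^2 m^{-1/3} + M^4 m^{-5/6} \lesssim \frac{\tau_0}{K}.
\]
Thus $\|e\|^2 \le \en$ at some time in $[0,\tau_0]$, and $F \le 2d+1$ from then on. By \eqref{eq:core}, \eqref{eq:energy} and \eqref{eq:r}, on $[\tau_0, \tau^*)$ we have
\begin{equation} \label{eq:phase1}
  \|e\|^2 \lesssim \en, \qquad \|e\|/\epsilon \lesssim K^{-1/2}, \qquad |r|_2 \le \delta, \qquad \int_{\tau_0}^{\tau^*} |y'|_2^2 \, d\tau \lesssim 1.
\end{equation}

\paragraph{Phase 2: Descent into the Wells} By \eqref{eq:ode}, \eqref{eq:max} and \eqref{eq:phase1}, we have $\|\zeta\| \lesssim Q (|y'|_2 + 1)$. On $[\tau_0, \min\{T, \tau^*\})$, this gives
\begin{equation} \label{eq:zeta}
  \int \|\zeta\|^2 \, d\tau \lesssim Q^2 T, \qquad \int \|\zeta\| \, d\tau \lesssim Q T.
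\end{equation}
Since $|y_i'| \le Q \|\zeta\| + 2Q$, we have $\max_{i \in I} |y_i - y_i^0| \le Q^3$ on this interval, and therefore $\tau^* > T$.

We compare $y$ with the decoupled flow. For $\mathcal{D} := |y - \bar y|_2^2$, equation \eqref{eq:ode} gives
\[
  \tfrac12 \mathcal{D}' \le \mathcal{D} + (r, y - \bar y) - (u, y - y^0) + (u, \bar y - y^0).
\]
The third term is bounded by \eqref{eq:monotone}. In the fourth, we replace $D\Psi(w_i)$ by $D\Psi(w_i^0)$ and obtain $(u, \bar y - y^0) \le \|\zeta\| (\|Z\| + C Q K^{-1/2})$. Hence, on $[\tau_0,T]$,
\[
  \mathcal{D}' + \frac{\|e\|^2}{\en} \le 3 \mathcal{D} + \left[ \delta^2 + \frac{C}{K} + C \|\zeta\| \left( \|Z\| + Q K^{-1/2} \right) \right].
\]
By \eqref{eq:E4} and \eqref{eq:zeta}, the integral of the bracket is at most $\delta$. Also $\mathcal{D}(\tau_0) \le \delta$ by Phase 1. Gr\"onwall's inequality shows that both $\sup_{[\tau_0,T]} \mathcal{D}$ and $\int_{\tau_0}^T \|e\|^2/\en \, d\tau$ are at most $2 \delta e^{3T} = 2 Q^{-9}$. In particular, $\|e\|^2/\en \le 2Q^{-9}$ at some time in $[T-1,T]$. At that time $U(y) \le 2Q^{-6} + 2Q^{-9}$ by \eqref{eq:U} and \eqref{eq:E4}, because $U(\bar y)$ decreases. With \eqref{eq:energy}, we conclude that $F(T) \le 3 Q^{-6}$.

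\paragraph{Phase 3: No Escape} On $[T, \tau^*)$, we have $-\delta \le F \le 3Q^{-6}$. Hence \eqref{eq:U} and \eqref{eq:energy} give
\begin{equation} \label{eq:budget}
  |\nabla U|_2 \le 3 Q^{-3}, \qquad \int_T^{\tau^*} |y'|_2^2 \, d\tau \le 4 Q^{-6}.
\end{equation}
By \eqref{eq:ode} and \eqref{eq:max}, every $i \in I$ satisfies
\[
  |u_i| \le 2Q^2 \left( |y'|_2 + 3Q^{-3} + \delta \right) + Q/m \le 2 Q^2 |y'|_2 + 7/Q.
\]
Fix $i \in I$ and $p$. We call an interval of length $2\pi/3$ a \emph{wall} if it is disjoint from $(-Q^3, Q^3)$ and $a_i \cos \le -\frac12$ on it. While $y_{ip}$ is in a wall, we have $|r_i| \le 2Q^{-1/2}$ by \eqref{eq:r} and \eqref{eq:phase1}. Using $z - \frac14 \le z^2$, we get
\[
  y_{ip}' = a_i \cos y_{ip} - u_{ip} + r_{ip} \le - \tfrac14 + 2 Q^2 |y'|_2 \le 4 Q^4 |y'|_2^2.
\]
If $y_{ip}$ crossed a wall from left to right during $[T,\tau^*)$, then integration and \eqref{eq:budget} would give $2\pi/3 \le 16 Q^{-2}$, which is false. Every interval of length $3Q^3$ contains a wall, so $y_{ip} \le y_{ip}(T) + 3Q^3$. The intervals with $a_i \cos \ge \frac12$ give $y_{ip} \ge y_{ip}(T) - 3Q^3$ in the same way.

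It follows that $|y_i - y_i^0| \le (3\sqrt d + 1) Q^3 \le \frac12 \sqrt K$ on $[0,\tau^*)$, and thus $\tau^* = \infty$. By \eqref{eq:phase1}, we have $\|\kappa\| \ge \|h\| - \|e\| \ge \|h\| - C\sqrt{\en}$ for all $\tau \ge \tau_0$. Since the loss decreases, the same bound holds at earlier times. \qed

\subsection{Proof of Lemma \ref{lemma:verify}: The Example}

We have $\en = K^{-2d-5}$, so that $m \ge (K/\en)^{30}$ by \eqref{eq:width}. For large $k$, the Gaussian tail satisfies
\begin{equation} \label{eq:tail}
  \E\left[ (1+|w|)^{2B} \one_{|w| > R-1} \right] \le C R^{2B+d} e^{-(R-1)^2/2} \le k^{1-b}.
\end{equation}
The eigenvalue of $\Lambda$ on degree $\nu$ is $\sim (1 + \nu/k)^B$ and at least $(\nu/k)^B$.

\begin{enumerate}
  \item \emph{Assumption \eqref{eq:A1}:} The bumps that are not part of $s$ have $\nu > k$ and vanish on $[-R,R]$. The later brackets in \eqref{eq:activation} have $C^1$ norm $O(2^{-k})$. The bound for the probability follows from \eqref{eq:tail} and $\sqrt m \le k^{b-1} K^{-2d-7}$.

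  \item \emph{Assumption \eqref{eq:A2}:} We have $\|s^{(i)}\|_\infty \lesssim k^i$ for $i \le B+2$, uniformly in $j$. Indeed, the bumps in $s$ have $\bnu^2 \lesssim k$, the earlier brackets have frequencies at most $K_{j-1} \le k$, and all their amplitudes are summable. The waves of bracket $j$ satisfy $\omega^{i-6} (k/\omega)^B \le k^i \omega^{-4}$. Since $\Lambda$ is a polynomial of degree $B/2$ in $k^{-2} \Delta_{\Sd}$, it follows that
  \[
    \|D^i \Psi(w)\| \lesssim k^2 (1+|w|)^B, \qquad i = 0,1,2, \quad w \in \real^d.
  \]
  This is at most $Q$ for $|w| \le R$. For $z := \Lambda^{-1} v$, the formulas \eqref{eq:ntk-form} and \eqref{eq:s-bound} give
  \[
    \E |D\Psi(w)^* z|^2 = \sum_\nu \lambda_\nu(s) \|v_\nu\|^2 \gtrsim k^{-2d-24} \|P_{k^2} z\|^2.
  \]
  Moreover $\|z - P_{k^2} z\| \le k^{-B} \|v\|$. By \eqref{eq:tail}, the region $|w| > R-1$ contributes $O(k^{5-b}) \|z\|^2$ to the expectation. This can be absorbed because $b \ge 2d+30$, so that
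  \[
    \|z\|^2 \le C k^{2d+24} \, \E\left[ \one_{|w| \le R-1} |D\Psi(w)^* z|^2 \right] + 2 k^{-2B} \|v\|^2.
  \]
  With $m \le k^{4\beta-1}$, we obtain \eqref{eq:A2}.

  \item \emph{Assumption \eqref{eq:A3}:} We have $\|\Lambda g\| \lesssim \|g\|_B \le k_{j-1}^C$, which is a power of $\log_2 k$. The two summands of $h_j$ and the later stages give
  \[
    \|\Lambda^{-1} h\| \lesssim k^{-B/\beta} + k^{-B} + 2^{-\alpha k/\beta} = o(m^{-2}).
  \]

  \item \emph{Assumption \eqref{eq:A4}:} The harmonic $Y$ is even and $\sin(y \cdot x)$ is odd in $x$, so $Y$ does not contribute to $\rho$. The function $\int \varphi(x) \sin(y \cdot x) \, dx - \sum_p \sin y_p$ and its gradient are $O((1+|y|) K^{-2})$. The later stages contribute $O(2^{-\alpha k/\beta}/\epsilon)$. Both bounds are below $(1+|y|)^{-1/2}$ for $|y| \le KR$. Finally, the kernel of $P_{k^2}$ is $O(k^{2d-2})$ and $\|\varphi\|_{L_1} = d$, so Bernstein's inequality for polynomials gives $\|P_{k^2} \varphi\|_{C^1} \lesssim k^{2d}$. By Lemma \ref{lemma:oscillatory}, applied to $P_{k^2}\varphi$ and $x_p P_{k^2}\varphi$, this part contributes $O(k^{2d}) (1+|y|)^{-1/2}$, and $k^{2d} = o(Q)$. \qed
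\end{enumerate}

\subsection{Proof of Theorem \ref{th:lower}: Lower Bound}

Coercivity is shown in Lemma \ref{lemma:coercive}. We note that \eqref{eq:coercive} and $\frac{\lambda}{\lambda + \lambda_\nu} \le (\lambda/\lambda_\nu)^{\alpha/\beta}$ imply, at any depth and for $0 < \alpha \le \beta$,
\begin{equation} \label{eq:resolvent}
  \lambda \dualp{v, (H + \lambda)^{-1} v} \lesssim \lambda^{\alpha/\beta} \|v\|_\alpha^2, \qquad \lambda > 0.
\end{equation}

\begin{enumerate}
  \item \emph{Gradient flow:} By Lemmas \ref{lemma:pinning} and \ref{lemma:verify}, with probability at least $1 - C/Q$,
  \[
    \inf_t \|\kappa(t)\| \ge \|h\| - C \sqrt{\en} \ge k^{-\alpha(1+2/\beta)} - C/K \ge \tfrac12 k^{-\alpha(1+2/\beta)}.
  \]
  By \eqref{eq:width} and $c_d \ge c'+9$, we have $m^{-\alpha/(4\beta-c_d)} \lesssim k^{-\alpha(1 + 9/(4\beta))}$, which is smaller for large $j$.

  \item \emph{Linearized network:} We use a standard random feature estimate, cf.\ \cite{RR17}. Write $JJ^* = \frac1m \sum_i H_i$, where the $H_i$ are independent and satisfy $0 \preceq H_i \preceq C$ and $\E H_i = H$. For a deterministic $v$ and $z := (H + 1/m)^{-1} v$, we have
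  \[
    \E \dist(v, \operatorname{ran} J)^2 \le \E \|v - JJ^* z\|^2 \le \frac{\|z\|^2}{m^2} + \frac{C}{m} \dualp{z, Hz} \lesssim m^{-\alpha/\beta} \|v\|_\alpha^2
  \]
  by \eqref{eq:resolvent}. This applies to $v = f$. Since $\operatorname{ran} J$ does not depend on the signs $a_i$,
  \[
    \E \dist(f_{\theta(0)}, \operatorname{ran} J)^2 = \E \dist(\sigma_{w_1}, \operatorname{ran} J)^2.
  \]
  We condition on $w_1$ and apply the previous estimate to the other $m-1$ neurons. Because $\E\|\sigma_w\|_1^2 \lesssim 1$, the result is again $O(m^{-\alpha/\beta})$. Markov's inequality proves the claim.

  \item \emph{Best weights:} We use an integral representation and sampling, as in \cite{Barron93,Bach17}. Let $v := \sum_{i \le j} h_i$ and choose $r_\nu$ with $|\hat\sigma_\nu(r_\nu)| \ge \frac12 |\sigma|_\nu$. By \eqref{eq:funk-hecke},
  \[
    v = \sum_\nu \frac{1}{\hat\sigma_\nu(r_\nu)} \int_{\Sd} \sigma_{r_\nu x'} \, v_\nu(x') \, dx' = \int_{\real^d} \sigma_w \, d(\varrho_+ - \varrho_-)(w)
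  \]
  for positive measures $\varrho_\pm$. By \eqref{eq:sigma-bounds}, their masses are $\lesssim \|v\|_{5d+49} \lesssim K^{10d+95}$. Let $N := \lceil K^{10d+96} \sqrt m \rceil = o(m)$. With probability tending to one, each sign occurs at least $N$ times among the $a_i$. Complete $\frac{\sqrt m}{N} \varrho_\pm$ to probability measures by adding mass at $w = 0$, where $\sigma_w = 0$. Draw $N$ weights of each sign independently from these measures and set the other weights to zero. Then $\E f_\theta = v$ and, by \eqref{eq:width},
  \[
    \E \|f_\theta - v\|^2 \le 2 N \|\sigma\|_\infty^2 / m = o(m^{-2/5}).
  \]
  Since $\|f - v\| \lesssim 2^{-\alpha k/\beta}$, the claim follows. \qed
\end{enumerate}

\subsection{Proof of Lemma \ref{lemma:linearization}: Linearization}

With probability at least $1 - Ce^{-cm}$, all initial weights satisfy $\|W^\ell\| \lesssim \sqrt m$, see \cite[Theorem 4.4.5]{V18}. We work on this event and mark initial values with a subscript $0$. Let $\varrho := |\theta - \theta(0)| \le \sqrt m$, so that the same bounds hold for $\theta$. Induction over the layers gives $|f^\ell| \lesssim \sqrt m$ and $|f^\ell - f_0^\ell| \lesssim \varrho$ for each $x$. Backpropagation reads
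\[
  q^L := m^{-1/2} a, \qquad \tilde q^\ell := \sigma'(f^\ell) \odot q^\ell, \qquad q^\ell := n_\ell^{-1/2} (W^\ell)^T \tilde q^{\ell+1},
\]
where $\odot$ is the entrywise product. The gradients are $\nabla_{W^\ell} f_\theta = n_\ell^{-1/2} \tilde q^{\ell+1} \sigma(f^\ell)^T$ for $\ell \ge 1$ and $\nabla_{W^0} f_\theta = \tilde q^1 (Vx)^T$. All $q^\ell$ and $\tilde q^\ell$ have norm $O(1)$, and
\[
  |\tilde q^\ell - \tilde q_0^\ell| \lesssim |q^\ell - q_0^\ell| + \varrho \, |q_0^\ell|_\infty, \qquad
  |q^\ell - q_0^\ell| \lesssim \varrho \, m^{-1/2} + |\tilde q^{\ell+1} - \tilde q_0^{\ell+1}|.
\]
By downward induction, $|\nabla f_\theta(x) - \nabla f_{\theta(0)}(x)| \lesssim \varrho \, q_*(x)$, where $q_* := \max_\ell |q_0^\ell|_\infty \ge m^{-1/2}$. Each entry of $q_0^\ell(x)$ is a linear combination of the signs $a_i$ whose coefficient vector has norm $O(m^{-1/2})$. For fixed $x$, Hoeffding's inequality thus gives $q_*(x) \lesssim \gamma_m$, except with probability $O(m^{-2})$.

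The kernel $\hat\Gamma$ of $\hat H$ is the product of the averages over the neurons that correspond to $\dot\Sigma^L$ and $\Sigma^{L-1}$. Fix $x$ and $x'$. Conditionally on the lower layers, the pairs $(f_i^\ell(x), f_i^\ell(x'))$ are independent centered Gaussians, and their covariance matrix consists of the averages of the previous layer. This matrix is bounded if the lower weights are. By Bernstein's inequality, the averages of layer $\ell$ are within $O(\gamma_m)$ of their conditional means, except with probability $O(m^{-2})$. These means are Lipschitz on bounded sets of covariance matrices. Indeed, by Gaussian integration by parts, their derivatives are expectations of second derivatives of $\sigma \otimes \sigma$ or $\sigma' \otimes \sigma'$, which grow at most polynomially. By induction, $|\hat\Gamma(x,x') - \Gamma(x,x')| \lesssim \gamma_m$, except with probability $O(m^{-2})$.

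By Fubini's theorem and Markov's inequality, with probability at least $1 - C/m$ the exceptional $x$ and $(x,x')$ have measure at most $1/m$. On these sets, $q_*$ and $\hat\Gamma - \Gamma$ are still $O(1)$. Hence both have $L_2$ norm $O(\gamma_m)$, which proves the two claims in the Hilbert--Schmidt norm. \qed

\subsection{Proof of Theorem \ref{th:upper} and Corollary \ref{cor:exponent}: Upper Bound}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that $m$ is large. Fix $t$ and let $\lambda := t^{-1} + \gamma_m$ and $E := \lambda^{\alpha/(2\beta)} \|\kappa(0)\|_\alpha$. By Lemma \ref{lemma:linearization}, we have $H + \lambda \preceq C (JJ^* + \lambda)$. With \eqref{eq:resolvent}, the vector $v := -J^* (JJ^* + \lambda)^{-1} \kappa(0)$ therefore satisfies
\[
  \|\kappa(0) + Jv\|^2 + \lambda |v|^2 = \lambda \dualp{\kappa(0), (JJ^* + \lambda)^{-1} \kappa(0)} \lesssim E^2.
\]
The assumption gives $E \le (\lambda/\gamma_m)^{1/2}$. Hence $\gamma_m |v|^2 \lesssim \min\{1, E\}$, and in particular $3|v| \le \sqrt m$. Let $\theta^* := \theta(0) + v$. For $|\theta - \theta^*| \le 2|v|$, Lemma \ref{lemma:linearization} shows
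\[
  \|J_\theta (\theta - \theta^*) - \kappa\| \le \|\kappa(0) + Jv\| + C \gamma_m |v|^2 \le C_1 E.
\]
As long as the flow is in this ball, we thus have
\[
  \frac12 \frac{d}{dt} |\theta - \theta^*|^2 = - \dualp{\kappa, J_\theta(\theta - \theta^*)} \le - \|\kappa\|^2 + C_1 E \|\kappa\|.
\]
Suppose that $\|\kappa(t)\| > 2 C_1 E$. Since the loss decreases, the right hand side is at most $-\frac12 \|\kappa(t)\|^2$ on $[0,t]$. The flow therefore stays in the ball, and $t \|\kappa(t)\|^2 \le |v|^2 \lesssim E^2/\lambda \le t E^2$. In either case $\|\kappa(t)\| \lesssim E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
The upper bound for $r^*$ is Theorem \ref{th:lower}. If $\|W^\ell\| \lesssim \sqrt m$ for all $\ell$, then $f^L$ and its first derivatives in $x$ have Euclidean norm $O(\sqrt m)$. The average of $\|f_{\theta(0)}\|_1^2$ over the signs is then $\frac1m \sum_i \|\sigma(f_i^L)\|_1^2 \lesssim 1$. Thus $\|\kappa(0)\|_\alpha \le \log m$ with probability tending to one, and Theorem \ref{th:upper} gives $r^* \ge \alpha/(4\beta)$.
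\end{proof}

\section{Technical Supplements}
\label{sec:supplements}

\subsection{Spherical Harmonics}
\label{sec:harmonics}

The following facts can be found in \cite{AH12}. Harmonics of degree $\nu$ have parity $(-1)^\nu$ and are eigenfunctions of $-\Delta_{\Sd}$ with eigenvalue $\nu(\nu+d-2)$. The kernel of $P_n$ is bounded by the dimension of its range, which is $O((1+n)^{d-1})$. Let $\mu$ be the law of one coordinate of $x \in \Sd$, with density proportional to $(1-t^2)^{(d-3)/2}$. Let $G_\nu$ be its orthogonal polynomials, normalized by $G_\nu(1) = 1$. They satisfy $|G_\nu| \le 1$ on $[-1,1]$. For every harmonic $Y$ of degree $\nu$ and continuous $\sigma$, the Funk--Hecke formula states that
\begin{equation} \label{eq:funk-hecke}
  \dualp{Y, \sigma_w} = \hat\sigma_\nu(|w|) \, Y(w/|w|), \qquad \hat\sigma_\nu(r) := \int_{-1}^1 \sigma(rt) G_\nu(t) \, d\mu(t).
\end{equation}
Markov's inequality for the derivative of a polynomial gives, on $[-1,1]$,
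\begin{equation} \label{eq:markov}
  G_\nu(t) \ge 1 - \nu^2 (1-t), \qquad t \, G_\nu(t) \ge 1 - (\nu+1)^2 (1-t).
\end{equation}

\subsection{Two Elementary Estimates}

\begin{lemma} \label{lemma:oscillatory}
  For $v \in C^1(\Sd)$ and $y \in \real^d$, we have $\left| \int v(x) e^{\mathrm{i} y \cdot x} \, dx \right| \lesssim \|v\|_{C^1} (1+|y|)^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume $|y| \ge 1$. In polar coordinates around $y$, the integral is $\int_0^\pi \tilde v(\vartheta) e^{\mathrm{i} |y| \cos \vartheta} \, d\vartheta$ with $\|\tilde v\|_{C^1} \lesssim \|v\|_{C^1}$. We bound it trivially within distance $|y|^{-1/2}$ of the endpoints and integrate by parts once on the rest.
\end{proof}

\begin{lemma} \label{lemma:seminorm}
  Let $n$ be a seminorm, let $u$ and $v$ be vectors and let $\xi$ be uniform on $[-1,1]$. Then $\Pr[n(u + \xi v) < \vartheta \, n(v)] \le \vartheta$ for all $\vartheta > 0$.
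\end{lemma}

\begin{proof}
By the triangle inequality, any two values of $\xi$ in this event differ by less than $2\vartheta$.
\end{proof}

\end{document}
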